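# An Ordinal Classification of the Weak Degrees of Partial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Kinber introduced reductions between partial learning problems and located several classes of languages in the resulting degrees. We classify the topological structure of the weak degrees up to finite ambiguity. Every countable class of languages receives an explicit ordinal invariant, built from Angluin's tell-tales. Suppose that operators may use an oracle and may leave finitely many possibilities for the original language. Then one class reduces to another exactly when its invariant is no larger. These degrees are well-ordered in type $\omega_1^{\omega_1}+1$, and each contains a class of regular languages. When no ambiguity is allowed, the invariant still decides reducibility up to a factor $\omega$ in its coefficients. Relative to an oracle, every class of r.e. languages is either weakly complete or confidently partially learnable, and never both.

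## 1 Introduction

In Gold's model [11], a learner reads a text for a language and has to converge to a grammar for it. By Angluin's theorem [2], the only obstacle other than computability is a language without a *tell-tale*, that is, without a finite subset excluding all its proper sublanguages in the class. Osherson, Stob and Weinstein [16] removed this obstacle by weakening convergence. A *partial* learner need only output one correct grammar infinitely often and every other number finitely often. A single such learner handles all r.e. languages.

As everything is partially learnable, the question becomes how hard a given class is. Jain and Kinber [12] approached it through reductions, following [8, 14]. They found complete classes and several incomplete degrees, and observed that these reflect topological features of the classes. Which features these are in general, and which degrees exist, remained open.

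We answer this for weak reductions, up to finite ambiguity. To isolate topology, we let operators use an oracle and write $\le$ for the resulting reducibility. We write $\le_{\rm fin}$ if the image language need only determine the original one up to finitely many possibilities. We define an invariant $\rho(\mathcal L)$ for every countable class and prove the following.

- $\mathcal L\le_{\rm fin}\mathcal M$ iff $\rho(\mathcal L)\le\rho(\mathcal M)$ (Theorem 15). In particular, any two learning problems are comparable.
- The values of $\rho$ have order type $\omega_1^{\omega_1}+1$. For each value $v$ there is a class $\mathcal B_v$ of regular languages such that $\mathcal B_v\le\mathcal M$ iff $v\le\rho(\mathcal M)$ (Theorem 16).
- A gap of a factor $\omega$ in the coefficients of the invariants already gives $\mathcal L\le\mathcal M$. Moreover, there is a chain of type $\omega_1^{\omega_1}$ of $\le$-degrees, each comparable with every degree (Theorem 18).
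- A class is $\le$-complete iff it has a nonempty subclass without tell-tales, and this happens iff it has no confident partial learner (Theorem 12).

The invariant is monotone under the computable reductions of [12] as well. It gives all the weak non-reducibility theorems stated there, and it corrects one reducibility claim (Corollary 21). We also prove a computable completeness criterion, which covers the regular and the cofinite languages (Theorem 11). Neither relaxation can be dropped from Theorem 15. The oracle is needed even for indexed families (Proposition 13), and $\le$ is not linear (Section 2).

Several ingredients come from earlier work. De Brecht [4] iterated the removal of locally closed points to characterize the countable $\mathbf\Pi^0_3$ spaces. This is our tell-tale rank, and his space $S_0$ is the prototype of our complete classes. Charikar, Pabbaraju and Tewari [6] characterized list identification by its finite stages, and Lemma 10 is a transfinite form of their learner. Lemma 8 adapts locking sequences [3]. For Gold's model, complete classes were characterized in [13], and ordinal mind change bounds [1] were related to a Cantor–Bendixson derivative in [15]. Our invariant interleaves the two kinds of derivative.

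In descriptive set theory, $\omega_1^{\omega_1}$ is the length of the Wadge hierarchy of $\mathbf\Delta^0_3$ sets [18]. Linearity of $\le_{\rm fin}$ can also be obtained from the comparison game for ordinal-valued maps [7], but that argument does not supply the invariant. A related reducibility for continuous maps between metrizable spaces is studied in [5]. Our proofs do not depend on these results.

## 2 Preliminaries

Recursion theoretic notation follows [17]. $N$ is the set of natural numbers, $W_p$ is the $p$-th r.e. set, and $\mathcal E$ is the class of all r.e. sets. The recursive injection $pad$ satisfies $W_{pad(p,q)}=W_p$. The symbol $\subset$ denotes proper inclusion.

A *language* is a subset of $N$, and a *class* is a nonempty countable set of languages. $F$ and $G$ always denote finite sets, and
$$\mathcal L[F]=\{L\in\mathcal L: F\subseteq L\}.$$
A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. $T[s]$ is the initial segment of $T$ of length $s$. A finite sequence is *within* $L$ if its content is a subset of $L$.

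An *operator* is a map on finite sequences that preserves the prefix order and takes infinite sequences to infinite sequences. It need not be computable. $\Theta(L)$ is the set of contents of $\Theta(T)$, where $T$ ranges over the texts for $L$.

A sequence of numbers *witnesses* $L$ if exactly one number occurs in it infinitely often and that number is a grammar for $L$. A learner *partially learns* $\mathcal L$ if its outputs on each text for each $L\in\mathcal L$ witness $L$. It is *confident* [9, 10] if on every text whatsoever it outputs exactly one number infinitely often.

**Definition 1.** [12] $\mathcal L\le^{Weak}_{\bf Part}\mathcal M$ iff there are computable operators $\Theta,\Psi$ such that, for all $L\in\mathcal L$, we have $\Theta(L)\subseteq\mathcal M$ and $\Psi$ maps every sequence witnessing a member of $\Theta(L)$ to a sequence witnessing $L$. A class $\mathcal M\subseteq\mathcal E$ is *weakly complete* iff $\mathcal E\le^{Weak}_{\bf Part}\mathcal M$.

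**Definition 2.** $\mathcal L\le\mathcal M$ iff there is an operator $\Theta$ such that

(a) $\Theta(L)\subseteq\mathcal M$ for all $L\in\mathcal L$, and

(b) each $M\in\mathcal M$ belongs to $\Theta(L)$ for at most one $L\in\mathcal L$.

Replacing "at most one" by "only finitely many" defines $\mathcal L\le_{\rm fin}\mathcal M$.

**Proposition 3.** *For $\mathcal L,\mathcal M\subseteq\mathcal E$, we have $\mathcal L\le\mathcal M$ iff Definition 1 is satisfied by operators computable in some oracle.*

*Proof.* Suppose Definition 1 is satisfied and $W_p\in\Theta(L)$. Then $\Psi(ppp\ldots)$ witnesses $L$, so $W_p$ determines $L$.

Conversely, let $\Theta$ be as in Definition 2. Let $g(p)$ be a grammar for the unique $L\in\mathcal L$ with $W_p\in\Theta(L)$, or $0$ if there is no such $L$. Let $\Psi$ replace each $p$ by $pad(g(p),p)$, and take $\Theta$ and $g$ as the oracle. ∎

This $\Psi$ also preserves convergence, so our results apply to the relativized weak reductions of [14] too.

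The order $\le$ is not linear. The class of singletons does not reduce to $\{\emptyset,\{0\}\}$, by counting. In the other direction, an operator reading only $\#$ must commit to a singleton, and the input can then turn into a text for $\{0\}$.

A *tell-tale* for $L$ in $\mathcal L$ is a finite $F\subseteq L$ such that $\mathcal L[F]$ contains no proper subset of $L$. A class is *without tell-tales* if none of its members has a tell-tale in it.

**Definition 4.** Let $\mathcal L^{(0)}=\mathcal L$. Let $\mathcal L^{(\alpha+1)}$ consist of the members of $\mathcal L^{(\alpha)}$ having no tell-tale in $\mathcal L^{(\alpha)}$, and take intersections at limits. The *rank* $r(L)$ is the largest $\alpha$ with $L\in\mathcal L^{(\alpha)}$, or $\infty$ if there is no largest one.

The sequence becomes constant at a countable stage. We denote its final value by $\mathcal L^{(\infty)}$.

Write $\Omega=\omega_1$. All arithmetic below is ordinal arithmetic. Put $w(\alpha)=\Omega^\alpha$ for finite $\alpha$, and $w(\alpha)=\Omega^{\alpha+1}$ for countably infinite $\alpha$. Every $\delta$ with $0<\delta<\Omega^\Omega$ has a unique normal form
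$$\delta=\Omega^{\varepsilon_1}\beta_1+\dots+\Omega^{\varepsilon_k}\beta_k,\qquad \Omega>\varepsilon_1>\dots>\varepsilon_k,\quad 0<\beta_i<\Omega .$$
Call $\delta$ a *level* if $\beta_k$ is a successor and $\varepsilon_k$ is zero or a successor. In that case
$$\delta=\delta^-+w(\alpha_\delta)$$
for a unique $\alpha_\delta$, where $\delta^-$ is obtained by lowering $\beta_k$ by one. The following facts are read off the normal form.

(O1) A level $\delta$ with $\alpha_\delta>0$ has cofinality $\Omega$. A nonzero ordinal below $\Omega^\Omega$ that is not a level has cofinality $\omega$.

(O2) If $\gamma,\delta$ are levels and $\delta^-<\gamma<\delta$, then $\alpha_\gamma<\alpha_\delta$.

(O3) If $\delta$ is a level, $\eta<\delta$ and $\beta<\alpha_\delta$, then $\gamma=\eta+w(\beta)$ is a level with $\eta<\gamma<\delta$ and $\alpha_\gamma=\beta$.

From now on, $\gamma$ and $\delta$ range over levels.

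**Definition 5.** For $t\in\{2,\omega\}$, define $\mathcal L^t_\delta$ by recursion on $\delta$. A language $L\in\mathcal L$ belongs to $\mathcal L^t_\delta$ iff

(a) $r(L)\ge\alpha_\delta$, and

(b) $\mathcal L^t_\gamma[F]$ has at least $t$ members, for all $F\subseteq L$ and all $\gamma\le\delta^-$.

Write $\mathcal L_\delta$ for $\mathcal L^\omega_\delta$. If every $\mathcal L_\delta$ is infinite, put $\rho(\mathcal L)=\infty$. Otherwise put $\rho(\mathcal L)=(\delta,b)$, where $\delta$ is least such that $\mathcal L_\delta$ is finite, $b=0$ if $\mathcal L_\delta=\emptyset$, and $b=1$ otherwise. Pairs are ordered lexicographically, with $\infty$ on top.

For example, $\mathcal L_1=\mathcal L$ and $\mathcal L_{w(\alpha)}=\mathcal L^{(\alpha)}$. Intuitively, a member of $\mathcal L_\delta$ poses a problem of rank $\alpha_\delta$, and at every moment the text may still move on to infinitely many problems of difficulty $\delta^-$. The case $t=2$ is only a tool for removing ambiguity.

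A set $X$ is *$\eta$-rich* in $\mathcal L$ if $\mathcal L_\gamma[F]$ is infinite for all $F\subseteq X$ and all $\gamma<\eta$. Subsets of $\eta$-rich sets are $\eta$-rich. For $t=\omega$, condition (b) says that $L$ is $(\delta^-+1)$-rich.

## 3 Basic Properties of Ranks and Reductions

**Lemma 6.** *Let $L\in\mathcal L$.*

*(a) $r(L)\ge\alpha$ iff, for all $\beta<\alpha$ and $F\subseteq L$, some $L'\subset L$ in $\mathcal L[F]$ has rank at least $\beta$. In that case there are infinitely many such $L'$.*

*(b) If $r(L)<\infty$, there is a finite $D_L\subseteq L$ such that all $L'\subset L$ in $\mathcal L[D_L]$ have rank less than $r(L)$.*

*Proof.* If $r(L)=\beta$, let $D_L$ be a tell-tale for $L$ in $\mathcal L^{(\beta)}$. This proves (b) and the "if" part of (a). If $r(L)>\beta$, then $L$ has no tell-tale in $\mathcal L^{(\beta)}$, which gives one $L'$. Adding an element of $L-L'$ to $F$ and repeating gives infinitely many. ∎

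**Lemma 7.** *(a) Every member of $\mathcal L_\delta$ is $\delta$-rich.*

*(b) For $L\in\mathcal L[F]$, the rank of $L$ and its membership in the classes of Definition 5 are the same in $\mathcal L[F]$ as in $\mathcal L$.*

*(c) Deleting one language changes neither the ranks of the others nor their membership in the classes $\mathcal L_\delta$.*

*(d) $\rho(\mathcal L)=\infty$ iff $\mathcal L^{(\infty)}\ne\emptyset$ iff $\mathcal L$ has a nonempty subclass without tell-tales.*

*Proof.* (a) Let $L\in\mathcal L_\delta$. We show by induction on $\gamma<\delta$ that $\mathcal L_\gamma[F]$ is infinite for all $F\subseteq L$. For $\gamma\le\delta^-$ this is the definition. Otherwise $\alpha_\gamma<\alpha_\delta$ by (O2), so $\mathcal L[F]$ contains infinitely many subsets of $L$ of rank at least $\alpha_\gamma$. By induction $L$ is $(\gamma^-+1)$-rich. Hence so are these subsets, and they belong to $\mathcal L_\gamma$.

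(b) and (c) follow by induction, first on ranks using Lemma 6(a), and then on levels. For (b), only finite sets containing $F$ need be tested. For (c), every test that succeeds has infinitely many witnesses.

(d) The class $\mathcal L^{(\infty)}$ is without tell-tales, and by induction it contains every subclass without tell-tales. Each finite subset of one of its members lies in infinitely many of its members. Thus, by induction, $\mathcal L^{(\infty)}\subseteq\mathcal L_\delta$ for all $\delta$, and $\mathcal L^{(\infty)}$ is infinite if nonempty. If it is empty, then $\mathcal L_{w(\alpha)}=\emptyset$ for some countable $\alpha$. ∎

We next show that reductions cannot lower the invariant. Suppose $\Theta$ witnesses $\mathcal L\le_{\rm fin}\mathcal M$. A sequence $\sigma$ within $L\in\mathcal L$ *locks $L$ to $M$* if every extension of $\sigma$ within $L$ can be continued to a text for $L$ that $\Theta$ maps to a text for $M$. If such a $\sigma$ exists, we say that $L$ *is locked to* $M$. This implies $M\in\Theta(L)$.

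**Lemma 8.** *(a) Every sequence within $L\in\mathcal L$ has an extension locking $L$ to some $M\in\mathcal M$.*

*(b) Suppose $L$ is locked to $M$ and $G\subseteq M$. Then there is $F\subseteq L$ such that every $L'\in\mathcal L[F]$ is locked to some $M'\in\mathcal M[G]$, with $M'\subseteq M$ whenever $L'\subseteq L$.*

*Proof.* (a) Suppose not, and list $\mathcal M$ as $M_0,M_1,\ldots$. At step $n$, extend the current sequence within $L$ so that no continuation to a text for $L$ is mapped to a text for $M_n$. Then append $n$ if $n\in L$, and $\#$ otherwise. The limit is a text for $L$ that is mapped outside $\mathcal M$, a contradiction.

(b) Extend a locking sequence to some $\tau$ within $L$ such that $\Theta(\tau)$ contains $G$. Let $F$ be the content of $\tau$, and apply (a) to $L'$ and $\tau$. The resulting $M'$ contains $G$. All extensions of $\tau$ within $L$ produce output within $M$, which gives the last assertion. ∎

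**Theorem 9.** *If $\mathcal L\le_{\rm fin}\mathcal M$, and in particular if $\mathcal L\le^{Weak}_{\bf Part}\mathcal M$, then $\rho(\mathcal L)\le\rho(\mathcal M)$.*

*Proof.* We first show, by induction on $\alpha$, that if $L$ is locked to $M$ and $r(L)\ge\alpha$, then $r(M)\ge\alpha$. Let $\beta<\alpha$ and $G\subseteq M$, and take $F$ from Lemma 8(b). Infinitely many $L'\subset L$ in $\mathcal L[F]$ have rank at least $\beta$. They are locked to subsets of $M$ in $\mathcal M[G]$, which have rank at least $\beta$ by induction. Each of these serves only finitely many $L'$, so one of them differs from $M$. Lemma 6(a) now applies.

Next we show, by induction on $\delta$, that if $L\in\mathcal L_\delta$ is locked to $M$, then $M\in\mathcal M_\delta$. The rank condition has just been proved. Given $G\subseteq M$ and $\gamma\le\delta^-$, take $F$ as before. The infinitely many members of $\mathcal L_\gamma[F]$ are locked to members of $\mathcal M_\gamma[G]$, so that class is infinite.

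Every $L$ is locked to some $M$. Hence $\mathcal M_\delta$ is nonempty whenever $\mathcal L_\delta$ is, and infinite whenever $\mathcal L_\delta$ is. The theorem follows. ∎

Our positive results use one basic strategy. Fix a listing of $\mathcal L$ and a countable ordinal $\alpha$. On a text $T$, call $L\in\mathcal L$ a *candidate at step $s$* if
$$r(L)<\alpha\quad\text{and}\quad D_L\subseteq{\rm content}(T[s])\subseteq L .$$
The *$\alpha$-stack* at step $s$ is the sequence $L_1\supset L_2\supset\cdots$ in which $L_1$ is the first candidate and $L_{i+1}$ is the first candidate properly contained in $L_i$, continued as long as possible. By Lemma 6(b) the ranks decrease, so the stack is finite.

Let $h_s$ be the length of the longest common initial segment of the stacks at steps $s-1$ and $s$, with $h_0=0$.

**Lemma 10.** *On every text, $k=\liminf_s h_s$ is finite and the first $k$ entries are eventually constant. Suppose the text is for $L\in\mathcal L$. If $r(L)<\alpha$, then $k\ge1$ and the $k$-th entry converges to $L$. Otherwise $k=0$.*

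*Proof.* Call an entry *permanent* if it and all entries before it are eventually constant. Permanent entries have decreasing ranks, so there are finitely many, and their number is $k$.

On a text for $L$, a permanent entry $L_i$ satisfies $D_{L_i}\subseteq L\subseteq L_i$, and hence $r(L)<\alpha$. This proves the last assertion.

Now let $r(L)<\alpha$. Each language is eventually always a candidate or eventually never one, and $L$ is of the first kind. If $L$ were not a permanent entry, it would be properly contained in all of them, and the entry in position $k+1$ would converge too. So $L$ is permanent. As all permanent entries contain $L$, it is the last of them. ∎

## 4 Complete Classes

The first result concerns the original, computable reductions. An *indexed family* is a uniformly recursive sequence of languages.

**Theorem 11.** *Let $(K_j)_{j\in N}$ be an indexed family without tell-tales for which $K_i\subseteq K_j$ is decidable. Then every $\mathcal M\subseteq\mathcal E$ containing this family is weakly complete. In particular, the cofinite languages and the regular languages are weakly complete.*

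*Proof.* Go effectively through all triples $(j,G,i)$ with $G\subseteq K_j$ and $i\in N$. For each, find a member $K_{j'}$ with $G\subseteq K_{j'}\subset K_j$ that differs from all languages chosen earlier, and give it the *colour* $i$. The search succeeds because infinitely many members lie between $G$ and $K_j$.

On a text $T$, let $a_p(s)$ be the largest $n\le s$ such that $W_{p,n}\subseteq{\rm content}(T[s])$ and ${\rm content}(T[n])\subseteq W_{p,s}$. This is nondecreasing in $s$, and it is unbounded iff $W_p={\rm content}(T)$. Let $m_s$ be the least $p<s$ with $a_p(s)>a_p(s-1)$, or $s$ if there is none. On a text for an r.e. language, $\liminf_s m_s$ is its least grammar $p$.

The operator $\Theta$ keeps a chain $M_0\supset M_1\supset\cdots$, in which $M_i$ has colour $i$ and contains the output so far. At step $s$ it cuts the chain, or extends it using the choices above, so that it ends with $M_{m_s}$. It then outputs $\#$ and the elements of $M_{m_s}$ below $s$. Eventually $M_p$ no longer changes, and it ends the chain infinitely often. So the output is a text for $M_p$, whose colour is $p$.

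To define $\Psi$, let $c_{q,j}(n)$ be the largest $n'\le n$ such that $W_{q,n'}\subseteq K_j$ and $K_j\cap[0,n')\subseteq W_{q,n}$. At the $n$-th occurrence of $q$ in its input, $\Psi$ inspects the first $n$ chosen indices $j$. For each of them with $c_{q,j}(n)>c_{q,j}(n-1)$, it outputs $pad(i,\langle q,j\rangle)$, where $i$ is the colour of $K_j$. It also outputs the current step number, to keep the output infinite.

If the input witnesses a coloured language, exactly one pair $(q,j)$ acts infinitely often. The corresponding output is a grammar for $W_i$, where $i$ is the colour of that language. ∎

With an oracle, the criterion becomes a dichotomy. That the cofinite sets have no confident partial learner is known from [10].

**Theorem 12.** *For a class $\mathcal M$, the following are equivalent.*

*(a) $\mathcal L\le\mathcal M$ for every class $\mathcal L$.*

*(b) $\mathcal E\le_{\rm fin}\mathcal M$.*

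*(c) $\mathcal M$ has a nonempty subclass without tell-tales.*

*If $\mathcal M\subseteq\mathcal E$, they are also equivalent to:*

*(d) No confident learner, with any oracle, partially learns $\mathcal M$.*

*Proof.* Clearly (a) implies (b). The cofinite sets show that $\rho(\mathcal E)=\infty$, so (b) implies (c) by Theorem 9 and Lemma 7(d).

Assume (c), with subclass $\mathcal K$. Choose an oracle relative to which all members of $\mathcal L$ are r.e. and $\mathcal K$ is an indexed family with decidable inclusion. The relativized $\Theta$ of Theorem 11 maps each $L\in\mathcal L$ to languages whose colour determines $L$. This gives (a).

Again assume (c), and suppose a learner partially learns $\mathcal M$. We construct $L_0\supseteq L_1\supseteq\cdots$ in $\mathcal K$ and sequences $\sigma_n$ within $L_n$, starting with any $L_0$ and the empty sequence. Choose $L_{n+1}\subseteq L_n$ in $\mathcal K$ containing the content of $\sigma_n$ and different from $W_n$. Some proper extension $\sigma_{n+1}$ of $\sigma_n$ within $L_{n+1}$ has the property that the learner outputs $n$ on no further extension within $L_{n+1}$. Otherwise we could build a text for $L_{n+1}$ on which $n$ is output infinitely often. On the text $\bigcup_n\sigma_n$, no number is output infinitely often. This gives (d).

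Finally, suppose (c) fails. Use the $\alpha$-stack for $\mathcal M$, with $\alpha$ above all ranks, and fix a grammar for each member. If $h_s=0$, output $0$. Otherwise output $pad(e,s')$, where $e$ is the grammar of the $h_s$-th entry and $s'<s$ is the last step with $h_{s'}<h_s$.

At the steps with $h_s=k$ the output is eventually constant. At the steps with $h_s>k$ the number $s'$ tends to infinity. So the learner is confident, and it is correct by Lemma 10. ∎

We will need classes of prescribed rank. Let $S$ be a nonempty tree of finite sequences of numbers. Consider all finite sequences $u$ of pairs whose sequence of first components lies in $S$. Using a fixed effective injective coding of sequences, put
$$L_u=N-\{\text{codes of the nonempty initial segments of }u\},$$
and let $\mathcal T(S)$ be the class of these cofinite sets.

We have $L_v\subset L_u$ iff $v$ properly extends $u$. In that case, given $F\subseteq L_u$, we can arrange $F\subseteq L_v$ by changing the second component of the first new pair of $v$. By Lemma 6(a), $r(L_u)$ is therefore the usual rank of the corresponding node of $S$. It is $\infty$ if that node lies on an infinite path.

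**Proposition 13.** *Some indexed family has invariant $\infty$ but is not weakly complete.*

*Proof.* For recursive $S$, the class $\mathcal T(S)$ is an indexed family, with invariant $\infty$ iff $S$ has an infinite path. Its weak completeness is a $\Pi^1_1$ property of an index for $S$: it asserts that there are programs $\Theta,\Psi$ such that all texts and all sequences of grammars satisfy an arithmetical condition. Having an infinite path is $\Sigma^1_1$-complete [17], so the two properties differ. By Theorem 9, weak completeness implies that there is a path. Hence the converse fails for some $S$. ∎

## 5 The Degrees of Incomplete Classes

Fix classes $\mathcal L,\mathcal M$ and $t\in\{2,\omega\}$. A *label* is a subset of $\mathcal L$ with fewer than $t$ members. We first decide what each language of $\mathcal M$ will stand for.

Consider all infinite classes of either of the forms
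$$\mathcal M_\gamma[G],\qquad \{M'\in\mathcal M^{(\beta)}[G]: M'\subset M\}\quad(M\in\mathcal M).\tag{1}$$
There are only countably many of them. Indeed, a decreasing transfinite sequence of subsets of a countable set takes countably many values. This applies to the classes $\mathcal M^{(\beta)}$ and to the classes of $\eta$-rich members of $\mathcal M$, and each $\mathcal M_\gamma$ is an intersection of one class of each kind.

There are also countably many labels. So we can assign a label $\kappa(M)$ to every $M\in\mathcal M$ in such a way that *every label occurs in every infinite class of the form (1)*. To do so, treat the pairs of a class and a label in turn, each time using a language not yet labelled. One value of $\kappa$ may be prescribed in advance.

Call $(F,G)$ *solvable* if some operator maps every text for every $L\in\mathcal L[F]$ to a text for some $M\in\mathcal M[G]$ with $L\in\kappa(M)$. If $(\emptyset,\emptyset)$ is solvable, then $\mathcal L\le\mathcal M$ when $t=2$, and $\mathcal L\le_{\rm fin}\mathcal M$ when $t=\omega$.

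**Lemma 14.** *$(F,G)$ is solvable if, for some level $\delta$, either*

*(a) $\mathcal L^t_\delta[F]=\emptyset$ and $G$ is $\delta$-rich in $\mathcal M$, or*

*(b) $\mathcal L^t_\delta[F]\subseteq\kappa(M_0)$ for some $M_0\in\mathcal M_\delta[G]$.*

*Proof.* We use induction on $\delta$. Put $\alpha=\alpha_\delta$. The operator starts by outputting $G$, and it outputs $\#$ at every step. Let $G'$ denote the content of its output so far. Until it exits, it maintains the following condition.

$(*)$ In case (a), $G'$ is $\delta$-rich. In case (b), $G'\subseteq M_0$.

In both cases, $(*)$ implies that $G'$ is $(\delta^-+1)$-rich.

*Exit.* Suppose that, for the content $F'$ of the input so far and some $\gamma\le\delta^-$, the class $\mathcal L^t_\gamma[F']$ has fewer than $t$ members. It is then the label of some member of the infinite class $\mathcal M_\gamma[G']$. By the induction hypothesis, $(F',G')$ is solvable. The operator runs a solution on the whole input text and copies its output. As that output contains $G'$, the result is correct.

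*Simulation.* Until it exits, the operator matches the $\alpha$-stack $L_1\supset\dots\supset L_n$ with a chain $M_1\supset\dots\supset M_n$ in $\mathcal M[G']$ such that
$$\kappa(M_i)=\{L_i\}\quad\text{and}\quad r(M_i)\ge r(L_i).$$
In case (a) we require $M_1$ to be $\delta$-rich, and $M_0$ is undefined. In case (b) we require $M_1\subset M_0$.

At step $s$, the operator discards the $M_i$ with $i>h_s$. If $M_{h_s}$ is defined, it outputs the elements of $M_{h_s}$ below $s$. This preserves $(*)$. It then fills the remaining positions in order, as follows.

Suppose $M_i$ is defined and $M_{i+1}$ is wanted. Then $r(M_i)>r(L_{i+1})$, also when $i=0$. By Lemma 6(a), $\mathcal M[G']$ contains infinitely many proper subsets of $M_i$ of rank at least $r(L_{i+1})$. One of them has the label $\{L_{i+1}\}$, and we take it as $M_{i+1}$.

It remains to choose $M_1$ in case (a). Here $\alpha>0$, as the stack is nonempty. For each finite set $G''$ that is not $\delta$-rich, pick $\gamma<\delta$ with $\mathcal M_\gamma[G'']$ finite. By (O1), some $\eta<\delta$ exceeds these countably many ordinals. Then every $\eta$-rich set is $\delta$-rich.

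Put $\gamma=\eta+w(r(L_1))$. By (O3) and $(*)$, the class $\mathcal M_\gamma[G']$ is infinite. Its members have rank at least $r(L_1)$. By Lemma 7(a) they are $\gamma$-rich, and hence $\delta$-rich. Let $M_1$ be one of them with label $\{L_1\}$.

*Verification.* Suppose the operator never exits on a text for $L\in\mathcal L[F]$. Then $L$ satisfies Definition 5(b). Let $k$ be as in Lemma 10.

If $r(L)<\alpha$, then $k\ge1$ and the final $M_k$ has label $\{L\}$. Otherwise $k=0$ and $L\in\mathcal L^t_\delta[F]$, so we are in case (b) and $L\in\kappa(M_0)$. In either event the output stays within the final $M_k$. Since $h_s=k$ infinitely often, the output exhausts $M_k$. ∎

**Theorem 15.** *For all classes, $\mathcal L\le_{\rm fin}\mathcal M$ iff $\rho(\mathcal L)\le\rho(\mathcal M)$.*

*Proof.* One direction is Theorem 9. For the other, the case $\rho(\mathcal M)=\infty$ is covered by Theorem 12. Otherwise let $\rho(\mathcal L)=(\delta,b)$, and take $t=\omega$ and $F=G=\emptyset$.

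If $b=0$, then $\mathcal L_\delta=\emptyset$ and $\emptyset$ is $\delta$-rich in $\mathcal M$, so Lemma 14(a) applies. If $b=1$, there is some $M_0\in\mathcal M_\delta$. Prescribe $\kappa(M_0)=\mathcal L_\delta$ and apply Lemma 14(b). ∎

The pair $(1,0)$ would describe the empty class. We now show that every other value occurs, and that among the classes with a given value there is a $\le$-least one. Identify $N$ with $\Sigma^*$, where $\Sigma=\{0,1\}$.

**Theorem 16.** *Let $v$ be $\infty$ or a pair $(\delta,b)\ne(1,0)$. There is a class $\mathcal B_v$ of regular languages such that $\rho(\mathcal B_v)=v$ and, for all $\mathcal M$,*
$$\mathcal B_v\le\mathcal M\iff v\le\rho(\mathcal M).$$
*Consequently the $\le_{\rm fin}$-degrees have order type $\Omega^\Omega+1$, and each contains a class of regular languages.*

*Proof.* For $v=\infty$, take the cofinite sets. For the other values, we construct by recursion classes $\mathcal P=\mathcal P(\delta)$ of regular languages satisfying
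$$\mathcal P_\delta=\{0\Sigma^*\}\quad\text{and}\quad\mathcal P^2_\delta\subseteq\{0\Sigma^*\}.\tag{2}$$

Let $S$ be a well-founded tree whose root has rank $\alpha_\delta$. Put into $\mathcal P$ the languages $0X$ with $X\in\mathcal T(S)$.

If $\delta^->0$, choose levels $\gamma_n\le\delta^-$ such that each level $\gamma\le\delta^-$ satisfies $\gamma\le\gamma_n$ for infinitely many $n$. By (O1), we can take either the constant sequence $\delta^-$ or an increasing cofinal sequence of successors. Let $u_n=1^{n+1}0$, and add to $\mathcal P$ the languages
$$0\Sigma^*\cup\{u_n\}\cup u_n0Y\qquad(n\in N,\ Y\in\mathcal P(\gamma_n)).$$
All these languages are regular.

The subsets of $0X$ in $\mathcal P$ all have the form $0X'$. So $0\Sigma^*$ has rank $\alpha_\delta$, and every other $0X$ has smaller rank.

The class $\mathcal P[\{u_n\}]$ is a copy of $\mathcal P(\gamma_n)$. By Lemma 7(b) and induction, $\mathcal P^t_{\gamma_n}[\{u_n\}]$ has at most one member, for both values of $t$. Thus no language containing $u_n$ belongs to $\mathcal P^t_\delta$.

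Finally, let $\gamma\le\delta^-$. By induction and Lemma 7(a, b), infinitely many of the copies contain a member of $\mathcal P_\gamma$. All these members are supersets of $0\Sigma^*$, so $0\Sigma^*\in\mathcal P_\delta$. This proves (2).

Put $\mathcal B_{(\delta,1)}=\mathcal P$ and $\mathcal B_{(\delta,0)}=\mathcal P-\{0\Sigma^*\}$. These have the stated invariants by Lemma 7(a, c). The argument for (2) also shows that $(\mathcal B_{(\delta,0)})^2_\delta=\emptyset$. If $v\le\rho(\mathcal M)$, the proof of Theorem 15 therefore applies with $t=2$ and gives $\mathcal B_v\le\mathcal M$. The converse is Theorem 9.

The set of pairs $(\delta,b)$ embeds into $2\cdot\Omega^\Omega=\Omega^\Omega$, and it contains $(\eta+1,1)$ for all $\eta<\Omega^\Omega$. So its order type is $\Omega^\Omega$. ∎

We now bound the cost of removing the ambiguity for an arbitrary class. Put $0^\sharp=0$. For an ordinal $\eta=\sum_i\Omega^{\varepsilon_i}\beta_i$ in normal form, put
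$$\eta^\sharp=\sum_i\Omega^{\varepsilon_i}(\omega\cdot\beta_i).$$
This map is increasing. For a level $\delta$ and $1\le n<\omega$, let
$$\delta^{[n]}=(\delta^-)^\sharp+w(\alpha_\delta)\cdot n.$$
These ordinals are levels, each with the same $\alpha$ as $\delta$, and they increase to $\delta^\sharp$.

**Lemma 17.** *(a) $\mathcal L^2_{\delta^{[1]}}\subseteq\mathcal L_\delta$.*

*(b) If $\mathcal L_\delta[F]$ is finite, then $\mathcal L^2_{\delta^{[n]}}[F]=\emptyset$ for some $n$.*

*Proof.* We prove both parts by induction on $\delta$.

For (a), suppose $r(L)\ge\alpha_\delta$ and $L\notin\mathcal L_\delta$. Then $\mathcal L_\gamma[F']$ is finite for some $F'\subseteq L$ and $\gamma\le\delta^-$. By (b) for $\gamma$, some $\mathcal L^2_{\gamma^{[n]}}[F']$ is empty. Since $\gamma^{[n]}<\gamma^\sharp\le(\delta^-)^\sharp=(\delta^{[1]})^-$, we get $L\notin\mathcal L^2_{\delta^{[1]}}$.

For (b), the classes $\mathcal X_n=\mathcal L^2_{\delta^{[n]}}[F]$ decrease with $n$, and they are finite by (a). Suppose $\mathcal X_n\ne\emptyset$, and let $L$ be maximal in it under inclusion. Some $F'$ with $F\subseteq F'\subseteq L$ lies in no other member of $\mathcal X_n$. Hence $L\notin\mathcal X_{n+1}$. So the sequence reaches $\emptyset$. ∎

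**Theorem 18.** *(a) If $\rho(\mathcal L)=(\delta,b)$, $\rho(\mathcal M)=(\gamma,b')$ and $\delta^\sharp<\gamma$, then $\mathcal L\le\mathcal M$.*

*(b) Suppose $\delta>1$ and $(\delta^-)^\sharp=\delta^-$. If $\rho(\mathcal L)\le(\delta,0)\le\rho(\mathcal M)$, then $\mathcal L\le\mathcal M$. Thus the classes with invariant $(\delta,0)$ form a single $\le$-degree, which is comparable with every $\le$-degree. These degrees form a chain of type $\Omega^\Omega$.*

*Proof.* In (a), some $\mathcal L^2_{\delta^{[n]}}$ is empty by Lemma 17(b), and $\emptyset$ is $\delta^{[n]}$-rich in $\mathcal M$. In (b), we have $\mathcal L_\delta=\emptyset$ and $\delta^{[1]}=\delta$, so $\mathcal L^2_\delta=\emptyset$ by Lemma 17(a), while $\emptyset$ is $\delta$-rich in $\mathcal M$. In both cases apply Lemma 14(a) with $t=2$.

For the order type, note that $\eta^\sharp=\eta$ whenever all coefficients of $\eta$ have the form $\omega^\omega\cdot\beta$. The corresponding levels $\eta+1$ have order type $\Omega^\Omega$. ∎

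Taking $\delta=w(\alpha)$ with $\alpha>0$, we see that the classes whose ranks are all below $\alpha$ have a greatest $\le$-degree. This degree lies below every class containing a language of rank at least $\alpha$.

For finite $\alpha$ this has a familiar meaning. A class is *$k$-list identifiable* if some learner, not necessarily computable, outputs lists of $k$ hypotheses that eventually always include the target. By [6, Theorem 1], this is equivalent to the $k$-Angluin condition. In our notation, that condition says that all ranks are less than $k$.

**Corollary 19.** *For $k\ge1$, let $\mathcal C_k=\{N-F: 1\le|F|\le k\}$. A class $\mathcal L$ is $k$-list identifiable iff $\mathcal L\le\mathcal C_k$. If it is not, then $\mathcal C_k\le\mathcal L$.*

*Proof.* In $\mathcal C_k\cup\{N\}$, the language $N-F$ has rank $k-|F|$. So $\rho(\mathcal C_k)=(\Omega^k,0)$ by Lemma 7(a, c). All ranks in $\mathcal L$ are less than $k$ iff $\rho(\mathcal L)\le(\Omega^k,0)$. Now apply Theorems 9 and 18(b). ∎

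## 6 The Invariants of iINIT, iCOINIT and iRINIT

We recall the classes of [12]. Call $\{\langle x,y\rangle:y\in N\}$ the $x$-th *column*. $INIT_i$ is the union of the columns $x\le i$, and $COINIT_i$ is the union of the columns $x\ge i$.

The class $\mathbf{iINIT}_k$ consists of all finite sets and all $INIT_i\cup F$ with $|F|\le k$. The class $\mathbf{iCOINIT}_k$ is defined in the same way from the $COINIT_i$. The subscript $0$ is omitted. For $\mathbf{iRINIT}$, index the columns by the rationals in $[0,1]$. Its members are the finite sets and, for each such rational $q$, the union of the columns with index at most $q$.

**Proposition 20.** *(a) $\rho(\mathbf{iCOINIT})=(\Omega+1,\,1)$.*

*(b) $\rho(\mathbf{iCOINIT}_k)=(\Omega\cdot\omega+k,\,1)$ for $k\ge1$.*

*(c) $\rho(\mathbf{iINIT}_k)=\rho(\mathbf{iRINIT})=(\Omega^2,0)$ for $k\ge0$.*

*Proof.* Let $\mathcal L$ be one of these classes. Every infinite $L\in\mathcal L$ has a finite subset whose infinite extensions in $\mathcal L$ all contain $L$. It consists of the exceptional elements of $L$ and $k+1$ elements of its boundary column, with $k=0$ for $\mathbf{iRINIT}$. Thus finite members have rank $0$ and infinite members have rank $1$. Together with Lemma 7(a), this also gives, for infinite $L$ and $n\ge1$,
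$$L\in\mathcal L_{\Omega\cdot(n+1)}\iff L\text{ has infinitely many supersets in }\mathcal L_{\Omega\cdot n}.\tag{3}$$

(a) The only finite set contained in infinitely many $COINIT_i$ is $\emptyset$. So $\mathcal L_{\Omega+1}=\{\emptyset\}$.

(b) Let $F$ lie in the columns below $j$, and put $A_i=COINIT_i\cup F$ for $i\ge j$.

Suppose first that $|F|<k$. If $A_i\in\mathcal L_{\Omega\cdot n}$, then so are its subsets $A_{i+1}\cup\{x\}$, for all $x$ in column $i$. By (3), $A_{i+1}\in\mathcal L_{\Omega\cdot(n+1)}$. So $\mathcal L_{\Omega\cdot n}[F]\neq\emptyset$ for all $n$, and $F$ is $(\Omega\cdot\omega+1)$-rich.

Suppose now that $|F|\ge k$. An infinite member containing $F$ either is one of the $A_i$ or contains $COINIT_{j-1}$. Chains of members of the second kind have length at most $(k+1)j$. By (3), for $n>(k+1)j$ the class $\mathcal L_{\Omega\cdot n}[F]$ contains only languages $A_i$. Each $A_i$ has only finitely many supersets among them, so $\mathcal L_{\Omega\cdot(n+1)}[F]=\emptyset$.

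Hence $\mathcal L_{\Omega\cdot\omega+1}$ consists of the sets with fewer than $k$ elements. By induction, for $1\le m\le k$, the class $\mathcal L_{\Omega\cdot\omega+m}$ consists of the sets with at most $k-m$ elements. For $m=k$ this is $\{\emptyset\}$.

(c) Consider the infinite members, leaving out $N$ in the case of $\mathbf{iRINIT}$. Each has rank $1$ and has infinitely many supersets among them. By induction, they belong to $\mathcal L_\gamma$ for all $\gamma<\Omega^2$. No member has rank $2$, so $\mathcal L_{\Omega^2}=\emptyset$. ∎

By Theorem 9, these values yield Theorems 17, 18, 23, 25(d) and 26(d) of [12]. They also give a new hierarchy for computable reductions, in which the reductions upward are the identity.

**Corollary 21.** *For every $k$, $\mathbf{iCOINIT}_{k+1}\not\le^{Weak}_{\bf Part}\mathbf{iCOINIT}_k$.*

Theorem 25(b) of [12], stated without proof in the conference version, asserts that all these classes reduce to $\mathbf{iCOINIT}_1$. Corollary 21 shows that this fails for $k\ge2$ with the definitions given there. As the proof above shows, it is the finite languages that separate the classes.
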